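# A short proof of the sharp oracle inequality for generalized semi-Markov regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a periodic signal observed on a regular grid over $T$ periods. The noise is the sum of a Lévy process and of renewal pulses with dependent amplitudes. We give an elementary proof of the sharp oracle inequality stated for this model by Barbu, Beltaief and Pergamenchtchikov, under weaker assumptions and with a smaller remainder. We assume finite fourth moments, vanishing mixed moments of the amplitudes, a polynomially decaying density of the waiting times, and between $2\sqrt T$ and $O(T)$ observations per period. The proof adds up the noise over the periods and expands one quadratic form. It uses neither the Itô formula nor a renewal theorem, and it avoids a variance bound of the original proof which fails for Gaussian mixture amplitudes. One further lemma recovers the oracle inequality for smooth signals ($T\ge4$) and, when there are at least of order $T^{5/6}$ observations per period, robust efficiency over Sobolev balls.

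**Keywords:** model selection; sharp oracle inequality; semi-Markov noise; multiplicative system; robust efficiency.

## 1 Introduction

### 1.1 Motivations

Consider the continuous time regression
$$dy_t=S(t)\,dt+d\xi_t,\qquad 0\le t\le T, \tag{1}$$
where $T$ is an integer, $S\in L_2[0,1]$ is an unknown 1-periodic function and $\xi$ is the noise described in Section 2. One has to estimate $S$ from the values of $y$ at the moments $t_l=l/p$, $0\le l\le pT$. A linear model $S=\sum_j\beta_ju_j$ with periodic regressors is included, whatever its dimension.

For white noise, the exact minimax risk was found by Pinsker (1980). Konev and Pergamenshchikov (2012, 2015) obtained sharp oracle inequalities for semimartingale noises. Barbu, Beltaief and Pergamenshchikov (2017, 2019) treated semi-Markov noises with independent jumps. Dependent jumps were introduced in Barbu, Beltaief and Pergamenchtchikov (2022), called BBP below; we follow the statements and numbering of its preprint version. The main theorem of BBP is its Theorem 1, a sharp oracle inequality from which the robust inequalities and the efficiency of the procedure are derived.

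The proofs in these semi-Markov papers rest on the covariance of two squared stochastic integrals. In BBP it is computed with the Itô formula and a renewal theorem giving an integrable remainder for the renewal density. Our purpose is to remove this computation.

### 1.2 Methods

The procedure sees the noise only through $p$ random variables, the sums of its increments over the $p$ cells of the grid modulo 1. These variables inherit the vanishing mixed moments of the jumps. A weighted sum of squared noise coefficients is a quadratic form in them, and its off-diagonal terms are orthogonal. We centre the form at the *empirical* noise level. Its diagonal is then a cosine polynomial, which Parseval's identity controls.

The closest earlier argument is that of Galtchouk and Pergamenshchikov (2009) for discrete regression with independent errors. They split the form in the same way, and the uniform norm of the same polynomial enters their remainder. We use its mean square norm, which is controlled for all weights and requires no decorrelation of the squared errors. The bound for the off-diagonal part is an elementary case of Yaskov (2015, Theorem 2.1). The last step compares both the loss and the cost function with one risk proxy, as is classical for Mallows' criterion (Li, 1987; Kneip, 1994; Cavalier et al., 2002).

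### 1.3 Main contributions of this paper

Theorem 1 below contains Theorem 1 of BBP. Its complete proof is Section 5 together with Subsection 6.1.

This proof also closes a gap. The conditions of BBP allow the squared jumps to be strongly correlated, as in the Gaussian mixtures given there as an example. For such jumps Propositions 1 and 4 of BBP are false, and so is its Corollary 1 on known variance (Appendix A.2). Since BBP uses Proposition 1 to pass from the main theorem to efficiency, we also prove the two results concerned, as Theorems 2 and 3. They need one more lemma, which plays no part in Theorem 1.

### 1.4 Organization of the paper

Sections 2 and 3 describe the noise and the procedure, and Section 4 states the results. Section 5 contains the moment bounds and Section 6 the proofs of the theorems. The Appendix gives the additional lemma and the counterexample.

## 2 Main conditions

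The noise is
$$\xi_t=\varrho_1w_t+\varrho_2L_t+\varrho_3\sum_{i=1}^{N_t}\zeta_i .$$
Here $w$ is a standard Brownian motion and $L$ is a centred pure jump Lévy process with Lévy measure $\Pi$. The process $N_t$ counts the moments $s_i=\tau_1+\dots+\tau_i$ in $(0,t]$, where the $\tau_i$ are positive and i.i.d. with mean $\check\tau$. The four objects $w$, $L$, $(\tau_i)$, $(\zeta_i)$ are independent. The proxy variance is
$$\sigma=\varrho_1^2+\varrho_2^2+\varrho_3^2/\check\tau>0 .$$

Call a family of random variables *multiplicative* if a product of at most four of its members has mean zero whenever some member occurs in it exactly once. We assume the following for some $K\ge1$.

**(C)** The family $(\zeta_i)$ is multiplicative, $\mathbf E\zeta_i^2=1$ and $\mathbf E\zeta_i^4\le K$.

**(L)** $\int x^2\,\Pi(dx)=1$ and $\int x^4\,\Pi(dx)\le K$.

**(G)** The variable $\tau_1$ has a density $g(x)\le K(1+x)^{-4}$.

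**(F)** $p\le KT$, and $p\ge2\sqrt T$ if $T>K$.

The letter $C$ denotes constants depending only on $K$.

**Remark 1.** The assumptions of BBP imply these for some $K$. Condition (C) restates its $\mathbf C_1$–$\mathbf C_3$, (L) follows from its (7), and (F) from its $\mathbf H_5$. By its $\mathbf H_3$ and $\mathbf H_4$, for a small $t>0$ the function $e^{tx}g(x)$ is integrable and has an integrable Fourier transform. It is therefore essentially bounded, which gives (G). As in BBP, the constants depend on the waiting time law and on the fourth moments, but not on $\varrho_1,\varrho_2,\varrho_3$.

## 3 Model selection

Let $\phi_1=1$, $\phi_{2l}(t)=\sqrt2\cos2\pi lt$ and $\phi_{2l+1}(t)=\sqrt2\sin2\pi lt$. For $j\le p$, let $\psi_j$ be the 1-periodic step function equal to $\phi_j(t_a)$ on $(t_{a-1},t_a]$. When $p$ is even, $\psi_p$ is divided by $\sqrt2$; the orthonormality asserted in (25) and (28) of BBP requires this convention. Then $\psi_1,\dots,\psi_p$ are orthonormal in $L_2[0,1]$, whose norm is denoted by $\|\cdot\|$. By (1),
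$$\widehat\theta_j:=\frac1T\int_0^T\psi_j\,dy=\theta_j+\frac{\eta_j}{\sqrt T},\qquad \theta_j=(S,\psi_j),\qquad \eta_j=\frac1{\sqrt T}\int_0^T\psi_j\,d\xi .$$
Products of vectors are taken componentwise, and $|\cdot|$ is the Euclidean norm.

Let $\Lambda\subset[0,1]^p$ consist of $m_*$ vectors, each with at most $\Lambda_*$ nonzero components. For $\lambda\in\Lambda$ put
$$\widehat S_\lambda=\sum_{j=1}^p\lambda_j\widehat\theta_j\psi_j,\qquad \mathrm{Err}(\lambda)=\|\widehat S_\lambda-S\|^2 .$$
The variance estimator and the cost function are
$$\widehat\sigma=\frac Tp\sum_{j\in I}\widehat\theta_j^2,\qquad I=\{j:[\sqrt T]\le j\le p\},$$
$$J(\lambda)=\sum_j\lambda_j^2\widehat\theta_j^2-2\sum_j\lambda_j\Big(\widehat\theta_j^2-\frac{\widehat\sigma}T\Big)+\delta\,\frac{\widehat\sigma|\lambda|^2}T .$$
The procedure of BBP is $\widehat S_*=\widehat S_{\widehat\lambda}$, where $\widehat\lambda$ minimizes $J$ over $\Lambda$.

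## 4 Main results

### 4.1 Oracle inequalities

**Theorem 1.** *Assume (C), (L), (G) and (F). For all $T\ge1$, $S\in L_2[0,1]$ and $0<\delta\le1/6$,*
$$\mathbf E\|\widehat S_*-S\|^2\le\frac{1+3\delta}{1-3\delta}\,\mathbf E\min_{\lambda\in\Lambda}\mathrm{Err}(\lambda)+\frac CT\Big(\frac{\sigma m_*}\delta+\Lambda_*\mathbf E|\widehat\sigma-\sigma|\Big). \tag{2}$$

Theorem 1 of BBP has $\min_\lambda\mathbf E\,\mathrm{Err}(\lambda)$ in the principal term, and its remainder is
$$\frac{c^*m_*}{\delta T}\big(1+\sigma^2+\Lambda_*\mathbf E|\widehat\sigma-\sigma|\big).$$
It follows from (2), since $\mathbf E\min\le\min\mathbf E$, $\sigma\le1+\sigma^2$ and $m_*/\delta\ge1$.

The quantity $\mathbf E|\widehat\sigma-\sigma|$ need not tend to zero under (C). For smooth signals it can nevertheless be replaced by a small one.

**Theorem 2.** *Under the same conditions, let $T\ge4$ and let the periodic function $S$ be continuously differentiable. Then (2) holds with $\mathbf E|\widehat\sigma-\sigma|$ replaced by*
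$$(\sigma+\|\dot S\|^2)\Big(\frac{\sqrt T}p+\frac1{\sqrt p}\Big).$$

### 4.2 Robust asymptotic efficiency

Let $\varsigma^*=T^{o(1)}$ and $\upsilon=T/\varsigma^*$. Let $\mathcal Q_T$ be a family of noise laws which satisfy (C), (L), (G) with a fixed $K$, and $\sigma\le\varsigma^*$. Suppose that it contains the law of $\sqrt{\varsigma^*}\,w$. The robust risk is $\mathcal R^*(\widetilde S,S)=\sup_{\mathcal Q_T}\mathbf E\|\widetilde S-S\|^2$.

Let $W_{r,k}$ be the set of 1-periodic $C^k$ functions with $\sum_{i=0}^k\|S^{(i)}\|^2\le r$. As in BBP, let $\Lambda$ consist of the weights
$$\lambda_j=\mathbf 1_{\{j<\ln T\}}+\big(1-(j/\omega)^\beta\big)\mathbf 1_{\{\ln T\le j\le\omega\}},\qquad \omega^{2\beta+1}=\frac{(\beta+1)(2\beta+1)}{\pi^{2\beta}\beta}\,u\,\upsilon, \tag{3}$$
for $\beta\in\{1,\dots,k^*\}$ and $u\in\{\varepsilon,2\varepsilon,\dots,[\varepsilon^{-2}]\varepsilon\}$. Here $k^*\to\infty$ and $k^*=o(\ln T)$, while $\varepsilon$ and $\delta$ tend to zero and are $T^{o(1)}$.

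**Theorem 3.** *In this setting, suppose that $p\le KT$ and $\liminf pT^{-5/6}>0$. Then, for every integer $k\ge1$ and every $r>0$,*
$$\lim_{T\to\infty}\upsilon^{\frac{2k}{2k+1}}\sup_{S\in W_{r,k}}\mathcal R^*(\widehat S_*,S)=l_*:=\big((2k+1)r\big)^{\frac1{2k+1}}\Big(\frac k{(k+1)\pi}\Big)^{\frac{2k}{2k+1}} .$$
*The minimax robust risk over all estimators based on $(y_t)_{t\le T}$ has the same asymptotics.*

## 5 Moment bounds for the noise

We begin with two classical facts on the renewal moments. Let $N(A)$ be the number of $s_i$ in a Borel set $A$ of Lebesgue measure $|A|$. Then
$$\mathbf EN(A)^2\le C(|A|+|A|^2),\qquad \mathbf E(N_T-T/\check\tau)^2\le CT. \tag{4}$$

To see this, let $U$ be the sum of the laws of $s_0=0,s_1,s_2,\dots$. Since $\mathbf P(\tau_1\le1/(2K))\le1/2$, we have $\check\tau\ge1/C$ and $U([0,1])\le C$. Restarting at the first renewal in a unit interval shows that its $U$-measure is at most $U([0,1])$. The renewal density $g*U$ is thus at most $U([0,1])\sum_n\sup_{[n,n+1]}g\le C$, and so $\mathbf EN(A)\le C|A|$. Restarting at each renewal in $A$ gives the first bound.

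For the second bound, apply Wald's identities to the stopping time $\nu=N_T+1$. They give $\mathbf E(s_\nu-\check\tau\nu)^2\le C\,\mathbf E\nu$ and $\mathbf E(s_\nu-T)^2\le\mathbf E\sum_{i\le\nu}\tau_i^2\le C\,\mathbf E\nu$. As $\mathbf E\nu\le CT$, the bound follows.

Now we add up the noise over the periods. For $1\le a\le p$, the set $A_a=\bigcup_{n=0}^{T-1}(n+t_{a-1},n+t_a]$ has measure $h=T/p\ge1/K$. Put
$$X_a=\frac1{\sqrt h}\int_{A_a}d\xi,\qquad V=\frac1p\sum_{a=1}^pX_a^2 .$$
We call $V$ the empirical noise level.

**Lemma 1.** *The family $(X_a)$ is multiplicative, $\mathbf EX_a^4\le C\sigma^2$, and $|\mathbf EV-\sigma|\le C\sigma/\sqrt p$.*

*Proof.* Write
$$\sqrt h\,X_a=G_a+\varrho_3\sum_{i\in\mathcal N_a}\zeta_i,\qquad \mathcal N_a=\{i:s_i\in A_a\}, \tag{5}$$
where $G_a$ is the increment of $\varrho_1w+\varrho_2L$ over $A_a$. Condition on the renewal moments, so that the $\mathcal N_a$ are fixed disjoint finite sets. The $G_a$ are centred, independent, and independent of $(\zeta_i)$. Hence the $G_a$ and the $\zeta_i$ together form a multiplicative family. Expanding products shows that sums over disjoint blocks of such a family are again multiplicative.

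In the fourth power of a sum of $n$ of the $\zeta_i$, only terms with paired indices can have nonzero mean. This power therefore has mean at most $3Kn^2$. Also
$$\mathbf EG_a^4=3(\varrho_1^2+\varrho_2^2)^2h^2+\varrho_2^4\,h\int x^4\,\Pi(dx).$$
With (4) we get $\mathbf EX_a^4\le C\sigma^2(1+1/h)\le C\sigma^2$. Finally, $\mathbf EV=\varrho_1^2+\varrho_2^2+\varrho_3^2\,\mathbf EN_T/T$, and the last claim follows from (4) and $p\le KT$. ∎

The next lemma replaces the stochastic calculus of BBP.

**Lemma 2.** *For every $x\in\mathbb R^p$,*
$$\mathbf E\Big(\sum_jx_j\eta_j\Big)^2\le C\sigma|x|^2,\qquad \mathbf E\Big(\sum_jx_j(\eta_j^2-V)\Big)^2\le C\sigma^2|x|^2 .$$

*Proof.* We have $\eta=\Phi X$ with the orthogonal matrix $\Phi_{ja}=\psi_j(t_a)/\sqrt p$. The $X_a$ are orthogonal, which gives the first bound.

Let $H=\Phi'\,\mathrm{diag}(x)\,\Phi$ and $f=\sum_jx_j(\psi_j^2-1)$. Then $\sum_{a,b}H_{ab}^2=|x|^2$ and $pH_{aa}=\sum_jx_j+f(t_a)$. Consequently
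$$\sum_jx_j(\eta_j^2-V)=\sum_{a\ne b}H_{ab}X_aX_b+\frac1p\sum_af(t_a)X_a^2 .$$
By Lemma 1 the products $X_aX_b$, $a<b$, are orthogonal. So the first sum has second moment at most $C\sigma^2|x|^2$.

For the second sum, the double angle formula gives
$$f(t_a)=\mathrm{Re}\sum_{1\le l<p/2}(x_{2l}-x_{2l+1})\,e^{2\pi\mathrm i\,(2l)a/p}.$$
The frequencies $2l$ are distinct modulo $p$, so Parseval's identity yields
$$\|f\|^2=\frac1p\sum_af(t_a)^2\le\sum_l(x_{2l}-x_{2l+1})^2\le2|x|^2 . \tag{6}$$
By the Cauchy–Schwarz inequality, the square of the second sum is at most $2|x|^2\,p^{-1}\sum_aX_a^4$. Its mean is at most $C\sigma^2|x|^2$. ∎

The level $V$ need not be close to $\sigma$. However, $\widehat\sigma$ follows $V$, so the fluctuations of $V$ are paid for by the last term of (2).

**Lemma 3.** *One can write $V-\sigma=V_1+V_2$, where $\mathbf E|V_1|\le C\,\mathbf E|\widehat\sigma-\sigma|$ and $\mathbf EV_2^2\le C\sigma^2/p$.*

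*Proof.* Put $q=\mathrm{card}(I)/p$ and $b=(T/p)\sum_{j\in I}\theta_j^2$. Expanding $\widehat\theta_j^2$ and applying Lemma 2, we obtain
$$\widehat\sigma=b+qV+Y,\qquad Y=\frac{2\sqrt T}p\sum_{j\in I}\theta_j\eta_j+\frac1p\sum_{j\in I}(\eta_j^2-V),\qquad \mathbf EY^2\le\frac{C\sigma(b+\sigma)}p. \tag{7}$$
Two cases are immediate from $\mathbf EV^2\le C\sigma^2$. If $\mathbf E|\widehat\sigma-\sigma|>\sigma$, take $V_2=0$. If $p<2\sqrt T$, then $p\le C$ by (F), and we take $V_1=0$.

Otherwise $q\ge1/2$ and $b\le\mathbf E\widehat\sigma\le2\sigma$. Subtracting expectations in (7) gives the decomposition with
$$V_1=\frac{\widehat\sigma-\mathbf E\widehat\sigma}q,\qquad V_2=\mathbf EV-\sigma-\frac{Y-\mathbf EY}q .$$
Here $\mathbf E|V_1|\le4\,\mathbf E|\widehat\sigma-\sigma|$, and $V_2$ is bounded by (7) and Lemma 1. ∎

## 6 Proofs

### 6.1 Proof of Theorem 1

*Step 1: a pathwise inequality.* For a level $v\ge0$, put $D=\|S\|^2-|\theta|^2\ge0$ and
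$$R(\lambda)=D+|(1-\lambda)\theta|^2+\frac{v|\lambda|^2}T,\qquad M(x)=\frac2{\sqrt T}\sum_jx_j\theta_j\eta_j,\qquad B(x)=\frac1T\sum_jx_j(\eta_j^2-v).$$
Let $J_0=D+|\widehat\theta|^2-|\eta|^2/T$, which does not depend on $\lambda$. Expanding squares gives
$$\mathrm{Err}(\lambda)-R(\lambda)=-M\big(\lambda(1-\lambda)\big)+B(\lambda^2), \tag{8}$$
$$J(\lambda)+J_0-R(\lambda)-\frac{\delta v|\lambda|^2}T=M\big((1-\lambda)^2\big)+B(\lambda^2-2\lambda)+\frac{\widehat\sigma-v}T\sum_j(2\lambda_j+\delta\lambda_j^2). \tag{9}$$
Let $Z\ge0$ be the least number such that both right-hand sides are at most $\delta R(\lambda)+Z$ in absolute value, for all $\lambda\in\Lambda$. Since $J(\widehat\lambda)\le J(\lambda)$, identity (9) gives
$$(1-\delta)R(\widehat\lambda)\le(1+2\delta)R(\lambda)+2Z .$$
Identity (8) gives $\mathrm{Err}(\widehat\lambda)\le(1+\delta)R(\widehat\lambda)+Z$ and $(1-\delta)R(\lambda)\le\mathrm{Err}(\lambda)+Z$. For $\delta\le1/6$ we conclude that
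$$\mathrm{Err}(\widehat\lambda)\le\frac{(1+\delta)(1+2\delta)}{(1-\delta)^2}\min_\lambda\mathrm{Err}(\lambda)+7Z\le\frac{1+3\delta}{1-3\delta}\min_\lambda\mathrm{Err}(\lambda)+7Z. \tag{10}$$

*Step 2: the mean of $Z$.* Take $v=\sigma$, so that $R(\lambda)$ is nonrandom. By Lemmas 2 and 3 and the inequality $(\sum_jx_j)^2\le p|x|^2$,
$$B(x)=B_0(x)+\frac{V_1}T\sum_jx_j,\qquad \mathbf EB_0(x)^2\le\frac{C\sigma^2|x|^2}{T^2}.$$
Together with the first bound of Lemma 2, this shows that each of the four variables
$$\Xi=M\big(\lambda(1-\lambda)\big),\quad M\big((1-\lambda)^2\big),\quad B_0(\lambda^2),\quad B_0(\lambda^2-2\lambda)$$
satisfies $\mathbf E\,\Xi^2\le C\sigma R(\lambda)/T$. If $R(\lambda)=0$, then $\Xi=0$ almost surely. Otherwise
$$|\Xi|\le\frac\delta2R(\lambda)+\frac{\Xi^2}{2\delta R(\lambda)},$$
and the last term has mean at most $C\sigma/(\delta T)$.

Each of (8) and (9) contains two such variables. Its other terms total at most $3\Lambda_*(|V_1|+|\widehat\sigma-\sigma|)/T$ in absolute value. Bounding the maximum over $\Lambda$ of the terms $\Xi^2/(2\delta R(\lambda))$ by their sum, we get
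$$\mathbf EZ\le\frac CT\Big(\frac{\sigma m_*}\delta+\Lambda_*\mathbf E|\widehat\sigma-\sigma|\Big).$$
Taking expectations in (10) proves Theorem 1. ∎

### 6.2 Proof of Theorem 2

We use (10) with the random level
$$v=\widetilde\sigma:=\varrho_1^2+\varrho_2^2+\frac{\varrho_3^2}T\sum_{i\le N_T}\zeta_i^2 .$$
The terms $M$ are bounded as in Step 2, with $|(1-\lambda)\theta|^2$ in place of $R(\lambda)$. For the terms $B$, apply Lemma 4(ii) of the Appendix with $\gamma=\delta/4$ to $x=\lambda^2$ and $x=\lambda-\lambda^2/2$. This yields
$$\mathbf EZ\le\frac CT\Big(\frac{\sigma m_*}\delta+\Lambda_*\mathbf E|\widehat\sigma-\widetilde\sigma|\Big).$$
By (7), Lemma 4(i) and the inequality $1-q\le\sqrt T/p$,
$$\mathbf E|\widehat\sigma-\widetilde\sigma|\le Cb+C\sigma\Big(\frac{\sqrt T}p+\frac1{\sqrt p}\Big).$$

It remains to check that $b\le\|\dot S\|^2/p$. Let $\bar S_a$ be the mean of $S$ over $(t_{a-1},t_a]$. Parseval's identity for cyclic differences gives
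$$4\sum_j\theta_j^2\sin^2\frac{\pi[j/2]}p=\frac1p\sum_{a=1}^p(\bar S_{a+1}-\bar S_a)^2\le\frac{\|\dot S\|^2}{p^2}.$$
For $T\ge4$ and $j\in I$, the sine is at least $2[j/2]/p\ge\sqrt T/(2p)$. Hence $T\sum_{j\in I}\theta_j^2\le\|\dot S\|^2$, as required. ∎

### 6.3 Proof of Theorem 3

The lower bound is Pinsker's theorem (Pinsker, 1980; see also Konev and Pergamenshchikov, 2009, Theorem 6.1). It states that, for the noise $\sqrt{\varsigma^*}\,w$ and $\upsilon\to\infty$, the minimax quadratic risk over $W_{r,k}$ is at least $(l_*+o(1))\upsilon^{-2k/(2k+1)}$.

For the weights (3) we have $m_*=T^{o(1)}$ and $\Lambda_*\le T^{1/3+o(1)}$. The remainder in Theorem 2 is thus at most $T^{-1+o(1)}$, uniformly over $W_{r,k}$ and $\mathcal Q_T$. So it suffices to bound the risk of the weight with $\beta=k$ and $u=[r/\varepsilon]\varepsilon$, which belongs to $\Lambda$ for large $T$.

By Lemmas 1 and 2, its variance term satisfies
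$$\frac1T\sum_j\lambda_j^2\,\mathbf E\eta_j^2\le(1+o(1))\frac{|\lambda|^2}\upsilon=(1+o(1))\frac{2k^2\,\omega}{(k+1)(2k+1)\,\upsilon}.$$

For the bias, let $P=\sum_{j\le\omega}c_j\phi_j$. Then $\|\sum_{j\le\omega}c_j\psi_j-P\|\le\|\dot P\|/p\le\pi\omega|c|/p$. Applying this operator bound and its adjoint, we get
$$\Big\|\sum_j\lambda_j(S,\psi_j)\psi_j-\sum_j\lambda_j(S,\phi_j)\phi_j\Big\|\le\frac{2\pi\omega\|S\|}p\le T^{-1/2+o(1)},$$
which is negligible. Setting $\lambda_j=0$ for $j>p$, we also have
$$\sum_{j\ge1}(1-\lambda_j)^2(S,\phi_j)^2\le r\sup_{j\ge\ln T}\Big(\frac{j/\omega}{2\pi[j/2]}\Big)^{2k}=(1+o(1))\frac r{(\pi\omega)^{2k}} .$$
By the definition of $\omega$, the bounds for the variance and the squared bias add up to
$$(1+o(1))\frac{k\omega}{(k+1)\upsilon}=(l_*+o(1))\,\upsilon^{-2k/(2k+1)}.\qquad ∎$$

## Appendix

### A.1 Centring at the random level

**Lemma 4.** *Assume (C), (L), (G) and (F), and let $\widetilde\sigma$ be as in Subsection 6.2.*

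*(i) $\mathbf E(V-\widetilde\sigma)^2\le C\sigma^2/p$.*

*(ii) For $x\in[0,1]^p$ and $0<\gamma\le1$,*
$$\mathbf E\Big(\Big|\sum_jx_j(\eta_j^2-\widetilde\sigma)\Big|-\gamma\widetilde\sigma|x|^2\Big)_+\le\frac{C\sigma}\gamma .$$

*Proof.* (i) By (5), $V-\widetilde\sigma$ is the average over $a$ of the variables
$$\frac1h\Big(G_a^2-\mathbf EG_a^2+2\varrho_3G_a\sum_{i\in\mathcal N_a}\zeta_i+\varrho_3^2\sum_{i,l\in\mathcal N_a,\ i\ne l}\zeta_i\zeta_l\Big).$$
They are orthogonal by (C) and independence. Their second moments are at most $C\sigma^2$ by Lemma 1 and (4).

(ii) We may assume $x\ne0$. By (i) and Lemma 2,
$$\mathbf E\Big(\sum_jx_j(\eta_j^2-\widetilde\sigma)\Big)^2\le C\sigma^2|x|^2. \tag{11}$$
Since $(|y|-c)_+\le y^2/(4c)$ for $c>0$, this settles the event $\{\widetilde\sigma>\sigma\}$. On its complement we condition on the amplitudes and use a standard dyadic peeling.

Let $\mathcal F_i$ be generated by $w$, $L$, all the amplitudes and $\tau_1,\dots,\tau_i$. Write $\mathbf E_\zeta$ for expectation given the amplitudes. By (G), the conditional density of $s_i$ modulo 1 given $\mathcal F_{i-1}$ is bounded. Hence
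$$\mathbf E\big(F(s_i)^2\mid\mathcal F_{i-1}\big)\le C\|F\|^2\quad\text{for every 1-periodic }F. \tag{12}$$
Put $\Psi=(\psi_j)_{j\le p}$ and $\mu_i=\mathbf E(\Psi(s_i)\mid\mathcal F_{i-1})$. The vector $\mu_i$ is a function of $s_{i-1}$, and $|\mu_i|\le C$ by (12). Define
$$\eta^{(n)}=\frac1{\sqrt T}\Big(\int_0^T\Psi\,d(\varrho_1w+\varrho_2L)+\varrho_3\sum_{i\le n}\zeta_i\big(\Psi(s_i)-\mu_i\big)\Big),\qquad \sigma_n=\varrho_1^2+\varrho_2^2+\frac{\varrho_3^2}T\sum_{i\le n}\zeta_i^2,$$
and $\Gamma_n(x)=\sum_jx_j\big((\eta_j^{(n)})^2-\sigma_n\big)$. With $\Delta$ denoting increments in $n$,
$$\Delta\Gamma_n(x)=2\langle x\eta^{(n-1)},\Delta\eta^{(n)}\rangle+\Delta\sigma_n\Big(f(s_n)-2\langle x\mu_n,\Psi(s_n)\rangle+\langle x\mu_n,\mu_n\rangle\Big).$$

By (12), $\mathbf E_\zeta(\eta_j^{(n)})^2\le C\sigma_n$. The first term above is therefore a martingale difference with $\mathbf E_\zeta$-second moment at most $C|x|^2\sigma_{n-1}\Delta\sigma_n$. By (6) and (12), the large bracket has $\mathbf E_\zeta$-second moment at most $C|x|^2$. Also $\mathbf E_\zeta\Gamma_0(x)^2\le C|x|^2\sigma_0^2$, by (11) with $\varrho_3=0$. The inequalities of Doob and Minkowski now give
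$$\mathbf E_\zeta\max_{i\le n}\Gamma_i(x)^2\le C|x|^2\sigma_n^2 .$$

Write $\Gamma=\Gamma_{N_T}$. The sequence $\sigma_n$ is nondecreasing and fixed given the amplitudes, and $\sigma_{N_T}=\widetilde\sigma$. It follows that $\mathbf E\,\Gamma(x)^2\mathbf 1_{\{\widetilde\sigma\le u\}}\le C|x|^2u^2$ for all $u\ge0$. Summing over the events $\{2^{-l-1}\sigma<\widetilde\sigma\le2^{-l}\sigma\}$, $l\ge0$, we get
$$\mathbf E\big(|\Gamma(x)|-\gamma\widetilde\sigma|x|^2\big)_+\mathbf 1_{\{\widetilde\sigma\le\sigma\}}\le C\sigma/\gamma. \tag{13}$$

Finally, $\eta=\eta^{(N_T)}+d$ with $d=\varrho_3T^{-1/2}\sum_{i\le N_T}\zeta_i\mu_i$. The $\zeta_i$ are orthonormal and independent of the renewal moments, so $\mathbf E|d|^2\le C\sigma$. Since $|x\eta^{(N_T)}|^2=\Gamma(x^2)+\widetilde\sigma|x|^2$,
$$\Big|\sum_jx_j(\eta_j^2-\widetilde\sigma)\Big|\le|\Gamma(x)|+|\Gamma(x^2)|+\gamma\widetilde\sigma|x|^2+\frac{2|d|^2}\gamma .$$
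Apply (13) to $x$ and to $x^2$, and replace $\gamma$ by $\gamma/3$. ∎

### A.2 The case of known variance

Take $S=0$, $p=T$, $\varrho_1=\varrho_2=0$ and $\varrho_3^2=\check\tau$, so that $\sigma=1$. Let $\zeta_i=\kappa\zeta_i'$, where the $\zeta_i'$ are i.i.d. standard normal and $\kappa>0$ is independent of them. Let $\kappa^2$ equal $1/2$ with probability $3/4$, and $5/2$ otherwise. Condition (C) holds. By the law of large numbers, Lemma 4(i) and (7), both $V$ and $\widehat\sigma$ converge in probability to $\kappa^2$.

Thus $\mathbf E|\widehat\sigma-\sigma|$ does not tend to zero, contrary to Proposition 1 of BBP. The variance of $p^{-1/2}\sum_j\eta_j^2=\sqrt p\,V$ tends to infinity, contrary to inequality (63) in its Proposition 4.

Next, put $\sigma$ in place of $\widehat\sigma$ in $J$ and take $\Lambda=\{\mathbf 0,\mathbf 1\}$. Then $J(\mathbf 0)=0$ and $J(\mathbf 1)=2+\delta-V$, while $\mathrm{Err}(\mathbf 0)=0$ and $\mathrm{Err}(\mathbf 1)=V$. The risk of the procedure has lower limit at least $5/8$, whereas Corollary 1 of BBP would make it $O(1/T)$.

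That corollary does hold if one also assumes $\mathrm{Var}\big(\sum_{i\le n}\zeta_i^2\big)\le Kn$ for all $n$, as is the case for independent amplitudes. Indeed, (4) and Lemma 4(i) then give $\mathbf E(V-\sigma)^2\le C\sigma^2/p$, so Lemma 3 holds with $V_1=0$. Subsection 6.1 uses nothing else about $\widehat\sigma$, and (2) follows with $\sigma$, or any statistic, in its place.
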